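# Almost matching the best block Jacobi partition without knowing it: independent blocks of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The speed of a block projection algorithm depends on the partition into blocks, and a good partition is usually unknown. Suppose that the rows or the columns of a matrix admit a partition into blocks of size at most $s$, spanning independent subspaces, whose block Jacobi operator has condition number at most $K$. We give a randomized algorithm which, without knowing this partition, solves the least squares problem in exact arithmetic at the cost of $s^{O(s^2)}K$ matrix-vector products and vector operations. The bound omits logarithmic factors, and the conditioning of the matrix enters only through them. For fixed $s$, this is the cost of the block Jacobi iteration with the best partition. The algorithm builds overlapping damped blocks with condition number $s^{O(s^2)}K^2$. For such blocks, the exponent $2$ cannot be lowered in fixed-parameter time, nor the independence assumption dropped, unless the clique problem has a randomized fixed-parameter algorithm.

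Key Words: Inconsistent linear least squares problem; block Jacobi algorithm; block Kaczmarz algorithm; clustering; preconditioning; parameterized complexity.

Mathematics Subject Classification: 65F08, 65F10, 65F20, 68Q27.

## 1 Introduction

Let $A\neq0$ be a real $m\times n$ matrix and $b\in\mathbb R^m$. We want to approximate the minimal norm solution $x_{LS}=A^\dagger b$ of the possibly inconsistent problem

$$\|Ax-b\|=\min\{\|Az-b\|,\ z\in\mathbb R^n\}. \tag{1}$$

The following notation is used throughout. Norms without a subscript are Euclidean or spectral, and $\preceq$ is the semidefinite order. For a set $Z$ of indices, $A_Z$ consists of the rows of $A$ in $Z$, and $\mathbb R^Z$ is the space of vectors supported on $Z$. The vector $z_Z$ is the projection of $z$ onto $\mathbb R^Z$. By $G[Z]$ we denote a principal submatrix of $G$. Such submatrices and their inverses are padded with zeros when they are added or compared. For a matrix with nonnegative eigenvalues, $\operatorname{cond}$ is the ratio of the largest to the smallest one.

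Block Kaczmarz and Jacobi methods were studied by Elfving [5], and their extended versions for (1) are due to Popa [14]. Carp, Pomparău and Popa [1] proved that, with pseudoinverses, the extended methods converge for every partition into blocks. The partition is therefore free, but it decides the speed. Each partition has a condition number $\kappa$, defined in Section 2, and the Jacobi iteration needs on the order of $\kappa$ steps to halve the error in the worst case.

Several ways of choosing blocks have been proposed. The pavings of [12, 13] give rates which still involve the smallest singular value of $A$. The partitioning methods of [4, 17] are heuristics based on the sparsity pattern or on inner products between rows. Random repartitioning is analysed in [9], and Gu [7] proved that a related problem on well-conditioned block diagonalization is NP-hard.

The closest earlier work is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian [8]. They compete in nearly linear time with the best diagonal preconditioner, and with the best combination of matrices from a given dictionary. An unknown partition, however, leads to a dictionary with about $m^s$ candidate blocks.

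Inner products between rows can be misleading. Let $AA^T=F_1\otimes F_2$, where $F_1,F_2$ are $3\times3$ matrices with unit diagonal and off-diagonal entries $-(1-\varepsilon)/2$ and $3/4$, respectively, and $0<\varepsilon<1$. Grouping the most strongly correlated rows in triples gives $\kappa\ge1/\varepsilon$. The partition whose diagonal blocks are copies of $F_1$ gives $\kappa=10$.

In this paper we show that, for fixed block size, the best partition need not be known. We consider partitions whose blocks span independent subspaces. These include all column partitions of a matrix with full column rank, and all row partitions of a matrix with full row rank. Individual blocks may be rank deficient. Suppose that such a partition has blocks of size at most $s$ and $\kappa\le K$. Then a randomized algorithm solves (1) at the cost of $s^{O(s^2)}K$ products with $A$ and $A^T$ and vector operations, up to logarithmic factors (Corollary 1). This count includes all preprocessing, and no entries of $A$ are required.

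The algorithm constructs a preconditioner from overlapping blocks of size at most $s$, with condition number $s^{O(s^2)}K^2$ (Theorem 1). Under a standard hypothesis on the clique problem, fixed-parameter algorithms which return such blocks can neither improve the exponent $2$ nor dispense with independence (Theorem 2).

Our bounds are for exact arithmetic, and their dependence on $s$ is too large for direct practical use. The comparison is with the stationary Jacobi iteration of [1]. If the partition were known, conjugate gradients would reduce $K$ to $\sqrt K$.

The paper has two further sections. Section 2 recalls the Jacobi method and describes the new algorithm, and Section 3 contains the theorems and their proofs.

## 2 Solving the least squares problem with unknown blocks

For a partition $\pi$ of the row indices put

$$E_\pi=\sum_{S\in\pi}A_S^T(A_SA_S^T)^\dagger A_S,\qquad \kappa(\pi)=\Gamma/\gamma, \tag{2}$$

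where $\gamma$ and $\Gamma$ are the smallest nonzero and the largest eigenvalue of $E_\pi$. Let $D_\pi$ be the block diagonal part of $AA^T$. A column partition $\pi'$ is treated as a row partition of $A^T$. In this notation the Jacobi method of [1, 14] reads as follows.

**Extended Block Jacobi Algorithm with Relaxation Parameters (EBJRP)**

*Initialization:* $x^0\in\mathbb R^n$, $y^0=b$.

*Iterative step:* For $k\ge0$,

$$y^{k+1}=(I-\alpha E_{\pi'})y^k,\qquad x^{k+1}=x^k+\omega A^TD_\pi^\dagger(b-y^{k+1}-Ax^k). \tag{3}$$

On $\mathcal R(A^T)$ the norm of $I-\omega E_\pi$ is at least $(\kappa(\pi)-1)/(\kappa(\pi)+1)$, with equality for the best $\omega$. The same holds for the first recursion, with $\pi'$ in place of $\pi$. We call $\pi$ *independent* if the sum of the spaces $\mathcal R(A_S^T)$, $S\in\pi$, is direct.

Fix $s\ge2$ and $K\ge1$. We will replace $D_\pi^\dagger$ by a more general matrix. A *block system* is a finite list of pairs $(C,H)$, where $C$ is a set of at most $s$ row indices and $H$ is a positive definite matrix indexed by $C$. For a set $Z$ of row indices it defines

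$$M(Z)=\sum_{(C,H)}H[C\cap Z]^{-1},\qquad M=M(\{1,\dots,m\}). \tag{4}$$

Cost is measured in *steps*. A step consists of one product with $A$, one with $A^T$, and $O(m+n)$ scalar operations. These are exact arithmetic operations, comparisons, square roots, and draws of Gaussian or Bernoulli variables.

For $0<\lambda\le1$ let

$$B=[\,A\mid\sqrt\lambda\,I\,],\qquad G=BB^T=AA^T+\lambda I. \tag{5}$$

The algorithm uses a sketch $\tilde G=r_0^{-1}BN_0N_0^TB^T$, stored in factored form, where $N_0$ is a standard Gaussian matrix with $r_0$ columns. The number $r_0$ will be chosen so that, with high probability,

$$\tfrac12u^TGu\le u^T\tilde Gu\le2u^TGu\quad\text{for all $u$ with at most $s$ nonzero entries.} \tag{6}$$

A *pattern* on a nonempty set $Y$ of at most $s$ indices is a partition $\rho$ of $Y$. Its restriction to a nonempty $Y'\subset Y$ is written $\rho|Y'$. For $u\in\mathbb R^Y$ put

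$$\|u\|_\rho^2=\sum_{U\in\rho}u_U^T\tilde Gu_U .$$

Let $\Pi_Z$ be the orthogonal projector onto $\mathcal R(B_Z^T)$. To *probe* the set $Z$, we draw a new standard Gaussian matrix $N$ with $r=200s$ columns and form

$$X=r^{-1/2}N^T(I-\Pi_Z)B^T. \tag{7}$$

The *response* of a pattern $\rho$ on $Y$ is

$$\tau_\rho=\psi\Big(\sqrt K\min_{0\ne u\in\mathbb R^Y}\frac{\|Xu\|}{\|u\|_\rho}\Big),\qquad \psi(t)=\min\{1,\max\{0,4t-1\}\}. \tag{8}$$

It measures whether the rows in $Y$ remain well separated after the rows in $Z$ have been projected out. One probe serves all patterns, and each response uses at most $s$ columns of $X$.

A *thinned probe* of $Z$ is a probe of the set $Z^\circ$ obtained by keeping each element of $Z$ independently with probability $s^{-2}$. Denote its response by $t_\rho(Z)$. Let $\chi_k(Z)$ be $-1$ if $k\in Z$ and $1$ otherwise. With $\tilde G$ fixed and $Z$ a uniformly random subset of $\{1,\dots,m\}$, define

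$$a_\rho=\mathbb E\,t_\rho(Z),\qquad c_{\rho,k}=\mathbb E\,[t_\rho(Z)\chi_k(Z)],\qquad q=\frac1{2s^2},\qquad \eta=\frac{q^s}{16s}. \tag{9}$$

A *table* is a data structure which, when queried with a pattern $\rho$, accepts or rejects it and returns a list $L(\rho)$ of indices. It is *correct* if, for all $\rho$,

$$a_\rho\ge\tfrac38\ \Longrightarrow\ \rho\text{ is accepted}\ \Longrightarrow\ a_\rho\ge\tfrac18, \tag{10}$$

$$\{k:c_{\rho,k}\ge\eta\}\subset L(\rho),\qquad |L(\rho)|\le4\eta^{-2}. \tag{11}$$

We write $L(Y)$ for the union of the lists $L(\rho)$ over all patterns on nonempty subsets of $Y$.

**Block Search Algorithm (BS)**

*Initialization:* Assume $\|A\|\le1$ and fix a target $\lambda_*\in(0,1]$. Put $\lambda=1$ and take the block system $(\{i\},1)$, $i=1,\dots,m$.

*Iterative step:* While $\lambda>\lambda_*$, replace $\lambda$ by $\max\{\lambda/2,\lambda_*\}$ and do the following.

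1. Draw $\tilde G$. Build a table as in Lemma 5, using the current block system as a preconditioner.
2. For each $i$, list the family $\mathcal Y(i)$ of all sets of size at most $s$ which can be reached from $\{i\}$ by zero or more moves $Y\to Y\cup\{k\}$ with $k\in L(Y)$.
3. For each $Y\in\bigcup_i\mathcal Y(i)$, define a set $C(Y)\subset Y$ and a symmetric matrix $H_Y$ indexed by $Y$ through
$$C(Y)=\{i:Y\in\mathcal Y(i)\},\qquad u^TH_Yu=\sum_{\rho\text{ accepted pattern on }Y}\|u\|_\rho^2. \tag{12}$$
The new block system consists of the pairs $(C(Y),H_Y[C(Y)])$.

A run is abandoned if it meets a singular block or exceeds the cost bound of Theorem 1.

Several ingredients are borrowed. Homotopy methods for constructing preconditioners are used in [8], and Gaussian sketches computed by linear solves in [16]. It is standard that relevant variables of a monotone function can be found from their correlations with it [10]. The fast search for these correlations in Lemma 5 is the Goldreich–Levin method [6], in Rackoff's form with pairwise independent samples.

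## 3 Main results

We first collect three known facts. For (i) see [3, Theorem II.13], and for (ii) see [15, Chapters 6 and 9]. Part (iii) follows from $v^TG[Z]^{-1}v=\max_{z\in\mathbb R^Z}(2v^Tz-z^TGz)$.

**Lemma 1.** *(i) Let $N$ be standard Gaussian with $r\ge16(\sqrt s+t)^2$ columns, where $t>0$. Let $W$ be a fixed subspace of dimension at most $s$. With probability at least $1-2e^{-t^2/2}$,*

$$\tfrac12\|v\|^2\le r^{-1}\|N^Tv\|^2\le2\|v\|^2\quad\text{for all }v\in W.$$

*(ii) Let $G,M$ be positive definite with $\operatorname{cond}(MG)\le\kappa_0$. Then $j$ conjugate gradient iterations for $Gx=f$, preconditioned by multiplication with $M$, multiply the $G$-norm of the error by at most $2e^{-j/\sqrt{\kappa_0}}$.*

*(iii) If $G$ is positive definite and $Z\subset Z'$, then $G[Z]^{-1}\preceq G[Z']^{-1}$.*

The next lemma translates independence into a matrix inequality. Its second part shows that our hypothesis also holds whenever the block Kaczmarz method is fast for some independent partition.

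**Lemma 2.** *Let $\pi$ be independent.*

*(i) We have $\gamma\le1\le\Gamma$, and $\gamma,\Gamma$ are the best constants in $\gamma D_\pi\preceq AA^T\preceq\Gamma D_\pi$.*

*(ii) If a block Kaczmarz sweep has squared norm $1-g$ on $\mathcal R(A^T)$, then $\kappa(\pi)\le16/g^2$.*

*Proof.* (i) Let $\hat A$ be obtained by replacing each $A_S$ with an orthonormal basis $\hat A_S$ of its row space. Then $E_\pi=\hat A^T\hat A$. The matrix $H=\hat A\hat A^T$ is nonsingular, has unit diagonal, and has extreme eigenvalues $\gamma,\Gamma$. Writing $A_S^Tz_S=\hat A_S^Tw_S$ gives $z^TAA^Tz=w^THw$ and $z^TD_\pi z=\|w\|^2$. Every $w$ arises in this way.

(ii) Let $T$ be the block lower triangular part of $H$ in the order of the sweep, so that $T+T^T=H+I$. A sweep started at the error $\hat A^Tw$ subtracts $\hat A^Td$, where $Td=Hw$. It decreases the squared norm by $\|d\|^2$. Hence $\|T^{-1}Hw\|^2\ge g\,w^THw$ for all $w$, which means $gTT^T\preceq H$.

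A unit eigenvector $w$ of $H$ with eigenvalue $\mu$ satisfies $\|T^Tw\|\ge(1+\mu)/2$. Thus $g\le4\mu/(1+\mu)^2$, and so $g\le4\gamma$ and $g\le4/\Gamma$. □

In Lemmas 3–5 we fix an independent partition $\pi$ with blocks of size at most $s$ and $\kappa(\pi)\le K$. We also fix $\lambda$ and a sketch satisfying (6). With $D=D_\pi+\lambda I$, Lemma 2 gives

$$\gamma D\preceq G\preceq\Gamma D,\qquad \gamma\ge1/K. \tag{13}$$

A pattern $\rho$ on a subset $Y$ of a block $S\in\pi$ is called *safe* if

$$\|z_Y\|_\rho^2\le32K\,z^TGz\quad\text{for all }z\in\mathbb R^S. \tag{14}$$

The key point is that an unsafe pattern with a large mean response reveals a further member of its block.

**Lemma 3.** *(i) For every nonempty $Y$ with $|Y|\le s$, the pattern $\rho=\pi|Y$ has $a_\rho\ge3/8$.*

*(ii) If $\rho$ is a pattern on $Y$ and $\emptyset\ne Y'\subset Y$, then $a_{\rho|Y'}\ge a_\rho$.*

*(iii) If a pattern $\rho$ on $Y\subset S\in\pi$ is not safe and $a_\rho\ge1/8$, then $c_{\rho,k}\ge\eta$ for some $k\in S\setminus Y$.*

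*Proof.* If $Z$ is uniform, then $Z^\circ$ contains each index independently with probability $q$. For a probe of any fixed set $Z$, Lemma 1(i) with $t=3$ shows that, with probability at least $15/16$,

$$\tfrac12\|(I-\Pi_Z)B^Tu\|^2\le\|Xu\|^2\le2\|(I-\Pi_Z)B^Tu\|^2\quad\text{for all }u\in\mathbb R^Y. \tag{15}$$

(i) The blocks of $\pi$ which meet $Y$ contain at most $s^2$ indices. With probability at least $1/2$, the set $Z^\circ$ avoids all of them. In this case (13) and (6) give, for $u\in\mathbb R^Y$,

$$\|(I-\Pi_{Z^\circ})B^Tu\|^2=\min_{w\in\mathbb R^{Z^\circ}}(u-w)^TG(u-w)\ge\gamma\,u^TDu\ge\frac{\|u\|_\rho^2}{2K}.$$

If (15) also holds for $Z^\circ$, the response is $1$. Hence $a_\rho\ge15/32$.

(ii) On $\mathbb R^{Y'}$ the norms $\|\cdot\|_\rho$ and $\|\cdot\|_{\rho|Y'}$ agree, so restricting the pattern can only increase the minimum in (8).

(iii) Let $h(Z)$ be the expected response of $\rho$ to an unthinned probe of $Z$. We claim that $h$ is nonincreasing under inclusion. Let $R$ be the matrix of the form $\|\cdot\|_\rho^2$, and put

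$$\Sigma=R^{-1/2}\big(B(I-\Pi_Z)B^T\big)[Y]\,R^{-1/2}.$$

Let $W=r^{-1}N_1^TN_1$, where $N_1$ is an $r\times|Y|$ standard Gaussian matrix. The square of the minimum in (8) has the distribution of

$$\lambda_{\min}(\Sigma^{1/2}W\Sigma^{1/2})=\lambda_{\min}(W^{1/2}\Sigma W^{1/2}).$$

Since $\Sigma$ decreases in the semidefinite order when $Z$ grows, the claim follows.

Take $z\in\mathbb R^S$ violating (14) and put $u=z_Y$. If $Z\supset S\setminus Y$, then

$$\|(I-\Pi_Z)B^Tu\|^2=\|(I-\Pi_Z)B^Tz\|^2\le z^TGz<\frac{\|u\|_\rho^2}{32K}.$$

The response is then $0$ whenever (15) holds, so $h(Z)\le1/16$.

For $U\subset S$ and uniform $Z$, let $\varphi(U)=\mathbb E[h(Z^\circ)\mid Z^\circ\cap S=U]$. Monotonicity gives $\varphi(\emptyset)\ge a_\rho\ge1/8$, whereas $\varphi(S\setminus Y)\le1/16$. Adding the elements of $S\setminus Y$ one at a time, we find $k\in S\setminus Y$ and $U\subset S\setminus\{k\}$ such that

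$$\varphi(U)-\varphi(U\cup\{k\})\ge\frac1{16s}.$$

Conditioning on whether $k\in Z$ yields

$$c_{\rho,k}=q\,\mathbb E\big[h(Z^\circ\setminus\{k\})-h(Z^\circ\cup\{k\})\big].$$

The quantity in brackets is nonnegative, and the event $Z^\circ\cap(S\setminus\{k\})=U$ has probability at least $q^{s-1}$. Therefore $c_{\rho,k}\ge q^s/(16s)=\eta$. □

The lists may contain indices from other blocks, and the sets in $\mathcal Y(i)$ need not include any block of $\pi$. We now show that the matrices (12) nevertheless approximate $D^{-1}$ within a factor $s^{O(s^2)}K$.

**Lemma 4.** *If the table is correct, then (12) defines a block system in which every index belongs to at most $s^{O(s^2)}$ blocks. For every nonempty $Z$,*

$$\operatorname{cond}(M(Z)G[Z])\le s^{O(s^2)}K^2. \tag{16}$$

*Proof.* By (11), $|L(Y)|\le s^{O(s)}$. Hence $\nu=\max_i|\mathcal Y(i)|\le s^{O(s^2)}$, and an index $i$ lies in $C(Y)$ for at most $\nu$ sets $Y$.

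We begin with an upper bound for $M(Z)$. By Lemma 3(i) and (10), the pattern $\pi|Y$ is accepted for every $Y$. Thus $H_Y\succeq\frac12D[Y]$, and in particular $H_Y$ is positive definite. Lemma 1(iii) gives

$$H_Y[C(Y)\cap Z]^{-1}\preceq2\sum_{S\in\pi,\ S\cap C(Y)\ne\emptyset}D[S\cap Z]^{-1}.$$

Each $S$ meets $C(Y)$ for at most $s\nu$ sets $Y$, so

$$M(Z)\preceq2s\nu\,D[Z]^{-1}. \tag{17}$$

For the lower bound, fix $S\in\pi$ and call $Y\subset S$ *closed* if $L(Y)\cap S\subset Y$. The set $S$ is closed. Intersections of closed sets are closed, because $L(Y)$ increases with $Y$. Let $Y_i$ be the smallest closed set containing $i\in S$. It is reached from $\{i\}$ by repeatedly adding elements of $L(Y)\cap S$. Therefore $Y_i\in\mathcal Y(i)$.

Call $i,j\in S$ equivalent if $Y_i=Y_j$, and write $Y_T$ for the common closure of the members of a class $T$. Then $T\subset C(Y_T)$, and distinct classes have distinct closures. Since $j\in Y_i$ implies $Y_j\subset Y_i$, the set $Y_T$ is the disjoint union of $T$ and of classes with strictly smaller closures.

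Fix a class $T$, an accepted pattern $\rho$ on $Y_T$, and $z\in\mathbb R^S$. Put $\beta=(32Kz^TGz)^{1/2}$. Let $Y'\subset Y_T$ be nonempty and closed. By (10) and Lemma 3(ii), $a_{\rho|Y'}\ge1/8$. If $\rho|Y'$ were not safe, Lemma 3(iii) and (11) would place an element of $S\setminus Y'$ in $L(Y')$, which is impossible. Hence

$$\|z_{Y'}\|_\rho\le\beta. \tag{18}$$

Order the classes $T_1,T_2,\dots$ contained in $Y_T$ by increasing size of their closures. Applying (18) to $Y_{T_j}$ gives

$$\|z_{T_j}\|_\rho\le\beta+\sum_{l<j}\|z_{T_l}\|_\rho .$$

There are at most $s$ classes, so induction yields $\|z_T\|_\rho\le2^s\beta$.

Let $\hat H$ be the block diagonal matrix with blocks $H_{Y_T}[T]$, where $T$ runs over the classes of all $S\in\pi$. Summing over the at most $s^s$ accepted patterns on each $Y_T$, and then over the classes, we obtain

$$\hat H\preceq\theta KD,\qquad\theta=32\cdot4^ss^{s+1}.$$

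Keep in (4) only the terms coming from the sets $Y_T$. Since $T\subset C(Y_T)$, Lemma 1(iii) gives

$$M(Z)\succeq\hat H[Z]^{-1}\succeq(\theta K)^{-1}D[Z]^{-1}. \tag{19}$$

By (13), (17) and (19), $\operatorname{cond}(M(Z)G[Z])\le2s\nu\theta K\,\Gamma/\gamma$, which proves (16). □

It remains to build the table. Testing all $m$ correlations for each queried pattern would take quadratic time, and the next lemma avoids this.

**Lemma 5.** *Suppose that a given block system satisfies $\operatorname{cond}(M(Z)G[Z])\le\kappa_0$ for all nonempty $Z$. Let $0<\delta\le1/2$ and $\Lambda=\log((m+n)K/\delta)$. With probability at least $1-\delta$, a correct table can be built at the cost of $s^{O(s)}\sqrt{\kappa_0}\,\Lambda^4$ preconditioned conjugate gradient iterations. Each query takes $s^{O(s)}\Lambda^4$ scalar operations.*

*Proof.* The table stores the matrices (7) for a collection of thinned probes which does not depend on $\rho$. We assume at first that every response can be computed with error at most $\eta/8$.

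Let $\ell=\lceil\log_2(m+1)\rceil$, and let $J_j$ be the set of indices whose $j$-th binary digit is $1$. Choose the least $w$ with $2^w-1\ge8\ell\eta^{-2}$. Give the indices independent uniform labels $\beta_k\in\mathbb F_2^w$, and put

$$Z_\alpha=\{k:\alpha\cdot\beta_k=1\},\qquad0\ne\alpha\in\mathbb F_2^w.$$

These sets are uniform and pairwise independent. Make a thinned probe of each symmetric difference $Z_\alpha\triangle J_j$, with new randomness each time. On query $\rho$, compute

$$m_j(\beta)=\frac1{2^w-1}\sum_{\alpha\ne0}(-1)^{\alpha\cdot\beta}\,t_\rho(Z_\alpha\triangle J_j),\qquad\beta\in\mathbb F_2^w,\quad1\le j\le\ell. \tag{20}$$

Each $\beta$ proposes one candidate, whose $j$-th digit is $1$ exactly when the computed value of $m_j(\beta)$ is negative. Candidates outside $\{1,\dots,m\}$ are discarded.

Suppose that $c_{\rho,k}\ge\eta$. For $\beta=\beta_k$, the summands in (20) equal $\chi_k(Z_\alpha)t_\rho(Z_\alpha\triangle J_j)$. They are pairwise independent, are bounded by $1$, and have mean $\chi_k(J_j)c_{\rho,k}$. By Chebyshev's inequality, their average differs from this mean by $\eta/2$ or more with probability at most $1/(2\ell)$. So, with probability at least $1/2$, all computed signs are right and $k$ is proposed.

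There are at most $(2ms)^s$ patterns. After $s^{O(1)}\Lambda$ independent repetitions, with probability at least $1-\delta/3$, every $k$ with $c_{\rho,k}\ge\eta$ is proposed for every $\rho$.

Next make $s^{O(1)}\eta^{-2}\Lambda$ thinned probes of independent uniform sets. By Hoeffding's inequality, with probability at least $1-\delta/3$, the sample means for all $a_\rho$ and $c_{\rho,k}$ are accurate to $\eta/8$. The computed means are then accurate to $\eta/4$. On query $\rho$, accept if the estimate of $a_\rho$ is at least $1/4$. Let $L(\rho)$ consist of the candidates whose estimated correlation is at least $3\eta/4$.

This gives (10) and the inclusion in (11). Every $k\in L(\rho)$ has $c_{\rho,k}\ge\eta/2$. The functions $\chi_k$ are orthonormal, so Bessel's inequality gives $\sum_kc_{\rho,k}^2\le1$. Hence $|L(\rho)|\le4\eta^{-2}$.

Altogether there are $s^{O(s)}\Lambda^3$ probes. A query evaluates their responses, the sums (20), and the correlations of the candidates only. This takes $s^{O(s)}\Lambda^4$ operations.

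Finally, we justify the accuracy of the responses. For a column $g$ of $N$ we have $\Pi_Zg=B_Z^Tx$, where $G[Z]x=B_Zg$, and the $G[Z]$-norm of $x$ is at most $\|g\|$. By Markov's inequality, with probability at least $1-\delta/3$, all columns drawn satisfy $\log\|g\|\le s^{O(1)}\Lambda$. By Lemma 1(ii), $s^{O(1)}\sqrt{\kappa_0}\,\Lambda$ iterations started at zero then give $\Pi_Zg$ with error at most

$$\varepsilon_1=\frac{\eta}{64\sqrt{2sK}}.$$

For every pattern $\rho$ on $Y$ and every $u\in\mathbb R^Y$, the computed matrix $\tilde X$ satisfies

$$\|(\tilde X-X)u\|\le\varepsilon_1\|B^Tu\|\le\varepsilon_1\sqrt{2s}\,\|u\|_\rho .$$

Since $\psi$ is $4$-Lipschitz, the response changes by at most $\eta/16$. The response for $\tilde X$ can be evaluated to within $\eta/16$ in $s^{O(1)}$ operations, by bisection with tests of positive definiteness. □

We can now prove the main theorem. All constants hidden in $O(\cdot)$ are absolute.

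**Theorem 1.** *Let $\|A\|\le1$, $s\ge2$, $0<\lambda_*\le1$ and $0<\delta\le1/2$. Suppose that $A$ has an independent row partition $\pi$ with blocks of size at most $s$ and $\kappa(\pi)\le K$. Given $s,K,\lambda_*,\delta$, the algorithm BS takes at most*

$$s^{O(s^2)}\,K\,\log^5\frac{(m+n)K}{\lambda_*\delta} \tag{21}$$

*steps. With probability at least $1-\delta$ it returns a block system in which every index belongs to at most $s^{O(s^2)}$ blocks, and*

$$\operatorname{cond}\big(M(AA^T+\lambda_*I)\big)\le s^{O(s^2)}K^2. \tag{22}$$

*Proof.* Let $\Lambda$ be the logarithm in (21). There are $J=\lceil\log_2(1/\lambda_*)\rceil=O(\Lambda)$ iterations. In each of them we allow failure probability $\delta/(2J)$ for the sketch, and the same for the table. By Lemma 1(i) and a union bound over the supports, $r_0=O(s\Lambda)$ suffices for (6).

We show by induction that (16) holds for the current $\lambda$, as long as no failure occurs. Initially $M(Z)=I$ and $I\preceq G\preceq2I$. When $\lambda$ is updated, we have $G_{\rm new}\preceq G_{\rm old}\preceq2G_{\rm new}$. The old block system therefore satisfies the hypothesis of Lemma 5 with $\kappa_0=s^{O(s^2)}K^2$. Lemma 5 provides a correct table, and Lemma 4 restores (16). The constant in Lemma 4 does not depend on the old system, so losses do not accumulate. At the end we obtain (22).

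Multiplication by $M(Z)$ costs $s^{O(s^2)}m$ operations. Thus one table costs $s^{O(s^2)}K\Lambda^4$ steps. Parts 2 and 3 of the iteration make $s^{O(s^2)}m$ queries and sort the resulting sets, which costs $s^{O(s^2)}\Lambda^4$ steps. Summing over the iterations gives (21). □

**Corollary 1.** *Let $\|A\|\le1$, and let $\sigma>0$ be a lower bound for the nonzero singular values of $A$. Suppose that $A$ has an independent row or column partition with blocks of size at most $s$ and condition number $K$. Given $b,s,\sigma$ and $\varepsilon,\delta\in(0,1/2]$, but neither the partition nor $K$, one can compute $x$ with $\|x-x_{LS}\|\le\varepsilon\|b\|$. With probability at least $1-\delta$, the number of steps is at most*

$$s^{O(s^2)}\,K\,\log^5\frac{(m+n)K}{\sigma\varepsilon\delta}.$$

*Proof.* Put $\lambda_*=\varepsilon\sigma^3/2$ and

$$x_*=A^T(AA^T+\lambda_*I)^{-1}b=(A^TA+\lambda_*I)^{-1}A^Tb.$$

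The singular value decomposition gives $\|x_*-x_{LS}\|\le\lambda_*\sigma^{-3}\|b\|=\varepsilon\|b\|/2$. It therefore suffices to solve one of the systems

$$(AA^T+\lambda_*I)y=b,\qquad(A^TA+\lambda_*I)x=A^Tb$$

with residual at most $\lambda_*\varepsilon\|b\|/2$, and this can be checked.

For $K'=1,2,4,\dots$, run BS with parameter $K'$ on $A$ and on $A^T$. After each run, apply to the corresponding system the number of conjugate gradient iterations which (22) and Lemma 1(ii) prescribe for this residual. Stop when the residual test is passed. The first $K'\ge K$ succeeds with probability at least $1-\delta$, and the costs up to that point are bounded by a geometric sum. □

In particular, let $A$ have full column rank and let $s$ be fixed. Up to logarithmic factors, the whole computation then costs no more than the first recursion of (3) needs in the worst case, with the best column partition into blocks of size at most $s$ and the best $\alpha$.

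If $A$ has full row rank, taking $\lambda_*=\sigma^2$ in Theorem 1 gives $\operatorname{cond}(MAA^T)\le s^{O(s^2)}K^2$. We now show that the square is unavoidable, under a complexity hypothesis. The *multicolored clique problem* asks whether a graph on $N$ vertices, colored with $c$ colors, has a clique with one vertex of each color. It is W[1]-complete [2, Chapter 13]. It is believed to have no algorithm, even a randomized one, with running time $f(c)N^{O(1)}$. The reductions below go through sparse linear dependence, in the spirit of [11].

**Theorem 2.** *Fix $0<\xi<1$, $C>0$ and a computable function $F$. Consider a randomized algorithm which receives $s$, $K$ and a rational matrix $A$. It is promised that $A$ has a row partition with blocks of size at most $s$ and condition number at most $K$. The algorithm runs in time $F(s)(K\cdot\operatorname{size}(A))^C$, where $\operatorname{size}(A)$ is the encoding length, and returns a block system with blocks of size at most $s$. Suppose that it has one of the following guarantees, with probability at least $2/3$:*

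*(i) $\operatorname{cond}(MAA^T)\le F(s)m^CK^{2-\xi}$ whenever $A$ has full row rank;*

*(ii) $\operatorname{cond}(A^TMA)\le F(s)(mK)^C$ whenever $A$ has full column rank.*

*Then multicolored clique has a randomized algorithm with running time $f(c)N^{O(1)}$, in the same model of computation.*

*Proof.* Let $c\ge2$ and $d=c+\binom c2$. Discard edges inside color classes. Introduce $d$ *selector* coordinates, one for each color and one for each pair of colors. Add a coordinate $(x,j)$ for every vertex $x$ and every color $j$ other than its own.

To a vertex $x$ associate the vector with entries $1$ at its selector and at all coordinates $(x,j)$. To an edge $xy$ associate the vector with entry $1$ at its selector and entries $-1$ at $(x,\operatorname{color}y)$ and $(y,\operatorname{color}x)$. Call these vectors $v_e$, and let $t$ be the indicator vector of the selectors.

The $d$ vectors of a multicolored clique sum to $t$. Conversely, suppose that $t$ is a linear combination of at most $d$ of the $v_e$. There must then be exactly one vector for each selector, with coefficient $1$. The remaining coordinates force the chosen edges to join the chosen vertices, so there is a multicolored clique.

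In both parts we construct $A=[\,V\mid V'\,]$, where $V$ has entries in $\{0,\pm1\}$, and we distinguish a row with index $0$. The construction will have the following property.

(P) If there is no multicolored clique, then $z_0=0$ for every $z$ with at most $s$ nonzero entries and $V^Tz=0$.

Suppose that there is no multicolored clique, and let $Y\ni0$ with $|Y|\le s$. By (P), the unit vector at $0$ lies in the column space of $V_Y$. By Cramer's rule, it is a combination of at most $s$ columns with coefficients of modulus at most $s!$. Hence $z_0^2\le F_0\|V^Tz\|^2$ for $z\in\mathbb R^Y$, where $F_0=s(s!)^2$. The matrix $M$ of a block system is a sum of matrices $zz^T$ in which $z$ has at most $s$ nonzero entries. Consequently every block system satisfies

$$M_{00}\le F_0\operatorname{tr}(MAA^T). \tag{23}$$

We run the given algorithm within its time bound and answer "yes" exactly when it returns a block system violating (23). It remains to construct $A$ so that, if a multicolored clique exists, the guarantee forces such a violation.

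(i) Put $s=2d+1$. Add $2d$ new coordinates with unit vectors $f_1,\dots,f_d,f'_1,\dots,f'_d$. The rows of $V$ are all the vectors $v_e$ and $-v_e$, together with the two groups

$$t-\sum_jf_j,\ f_1,\dots,f_d\qquad\text{and}\qquad-t-\sum_jf'_j,\ f'_1,\dots,f'_d.$$

Row $0$ is $t-\sum_jf_j$. A dependence involving it contains the whole first group. If it also involved the second group, it would have at least $2d+2>s$ terms. A dependence with at most $s$ terms therefore expresses $t$ through at most $d$ of the $v_e$. This proves (P).

Let $\mathbf 1$ be the vector of ones and $J=\mathbf 1\mathbf 1^T/m$. For $0<\varepsilon\le1$ put

$$A=[\,V\mid\varepsilon(I-J)+\varepsilon^2J\,],\qquad K=2sm^2/\varepsilon^2.$$

Then $A$ has full row rank, $V^T\mathbf 1=0$, and $\|A\|^2\le2dm+1\le sm$.

Suppose that a multicolored clique exists. Join its rows $-v_e$ to the first group and its rows $v_e$ to the second. Pair each remaining $v_e$ with $-v_e$. This gives a partition $\pi$ with blocks of size at most $s$, and $V^T\mathbf 1_S=0$ for each block $S$. For $z=a\mathbf 1+z'$ with $z'\perp\mathbf 1$, we have

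$$z^TD_\pi z\le2\varepsilon^2a^2m+2sm\|z'\|^2,\qquad z^TAA^Tz\ge\varepsilon^4a^2m+\varepsilon^2\|z'\|^2.$$

Thus $1/\gamma\le2sm/\varepsilon^2$. Since $\Gamma\le m$, the promise $\kappa(\pi)\le K$ holds.

The Cauchy–Schwarz inequality gives $((AA^T)^{-1})_{00}\ge1/(\mathbf 1^TAA^T\mathbf 1)=1/(m\varepsilon^4)$. If the guarantee (i) is met, it follows that

$$\frac{M_{00}}{\operatorname{tr}(MAA^T)}\ge\frac1{m^2\varepsilon^4\operatorname{cond}(MAA^T)}\ge\frac{\varepsilon^{-2\xi}}{4s^2F(s)m^{C+6}}.$$

The right side exceeds $F_0$ for a suitable integer $1/\varepsilon\le f(c)N^{O(1)}$. For this choice (23) is violated, and the running time has the required form.

(ii) Put $s=d+1$. Row $0$ of $A$ is $(t,\varepsilon)$. The other rows are two copies of each $(v_e,0)$, and $(u,0)$ for the unit vector $u$ of every coordinate which is not a selector. Here $V'$ is the last column. Covering the $d$ selectors requires $d$ of the vectors $v_e$, so (P) holds.

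Given a multicolored clique, form one block from row $0$ and one copy of each of the $d$ vectors of the clique. Leave all other rows as singletons. The span of the large block contains the last unit vector. For a vector $x$, let $x'$ be its part on the coordinates indexed by vertex-color pairs. Since $\|v_e\|^2\le d$,

$$x^TE_\pi x\ge x_n^2+\|x'\|^2+d^{-1}\sum_e\langle(v_e,0),x\rangle^2.$$

Each selector entry of $x$ therefore has modulus at most $2(d\,x^TE_\pi x)^{1/2}$. Hence $E_\pi\succeq I/(4d^2+1)$. So $A$ has full column rank, and the promise holds with $K=m(4d^2+1)$, whatever the value of $\varepsilon>0$.

The last diagonal entry of $A^TMA$ is $\varepsilon^2M_{00}$. If the guarantee (ii) is met, then

$$\frac{M_{00}}{\operatorname{tr}(MAA^T)}\ge\frac1{\varepsilon^2\,m\,F(s)(mK)^C}.$$

Again an integer $1/\varepsilon\le f(c)N^{O(1)}$ makes this larger than $F_0$. □

The partitions in (i) are independent, and those in (ii) need not be. Under the clique hypothesis, Theorems 1 and 2 thus show that $2$ is the best exponent of $K$ for block systems found in fixed-parameter time, and that without independence no exponent is attainable. Theorem 2 concerns block systems only and does not exclude faster solvers of another kind.
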